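\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{assumptionA}{Assumption A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Sparse Multivariate Linear Regression with\\ Nearly Exponentially Many Equicorrelated Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We establish the oracle property for sparse multivariate linear regression with equicorrelated Gaussian errors when the numbers of predictors $p$ and responses $q$ may be nearly exponential in the sample size $n$. Ham, Price and Rothman proved this property for fixed $p$ and $q$, equal error variances, and some local minimizer of a penalized likelihood. We allow arbitrary unknown variances and any correlation in $[0,1)$, and our estimator is computable in polynomial time. It recovers the support at a signal level that is rate optimal for well-conditioned designs. It estimates every linear combination of the nonzero coefficients as efficiently as if the support and the error covariance matrix were known. We also obtain the joint limit distribution of the variance and correlation estimators. Efficiency relies on a bias correction: we show that equivariant plug-in estimators fail once $q/n^2\to\infty$.
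\end{abstract}

\section{Introduction}

When several correlated responses are regressed on the same predictors, a zero coefficient for one response carries information about the coefficients of the others. An estimator has the oracle property if it finds the zeros and then uses this information as well as generalized least squares [GLS] with known support and known error covariance matrix.

\citet{rothman} estimated the coefficient matrix and the error precision matrix jointly by penalized likelihood. \citet{lee} proved the oracle property in fixed dimensions for a version with the adaptive weights of \citet{zou}. \citet{sofer} and \citet{wang15} let the dimensions grow, and estimated the precision matrix under a sparsity assumption. \citet{perrot} proved sign consistency for polynomially many responses when the eigenvalues of the error covariance matrix are bounded. \citet{zhou} attained oracle power with cross-fitted covariance weights and many predictors, for a fixed number of responses.

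Strong dense correlation is usually studied through latent factors. \citet{cate} attained the oracle variance for a fixed set of coefficients, assuming strong factors, a fixed number of predictors, and polynomially many responses. \citet{bing} developed inference for single coefficients with many predictors. In the equicorrelated sequence model, \citet{kotekal} showed that a correlation $\theta$ reduces the effective noise variance by the factor $1-\theta$, and that this gain is lost when half of the coordinates may be nonzero.

\citet{ham} proposed penalized likelihood estimators for equicorrelated errors, with equal variances (compound symmetry) and with unequal variances. Their Theorem 1 treats equal variances and fixed dimensions. It shows that some local minimizer selects the zeros, has the oracle normal limit, and estimates the variance and the correlation at the rate $n^{-1/2}$. It does not cover unequal variances, or the high-dimensional settings that motivate their methods.

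We prove these three conclusions, for a new estimator, with $q$ unknown variances, an arbitrary correlation, and the single dimension restriction $d\log(npq)=o(n)$. Here $d$ bounds the number of predictors relevant to any one response, so all $p\gg n$ predictors may be relevant to some response. Efficiency holds for every linear combination of the nonzero coefficients, including those that involve all of the responses, such as the average effect of a predictor. These are the difficult ones. The variances are incidental parameters \citep{neyman}, and their small estimation biases accumulate over the responses. To our knowledge, no earlier result gives efficiency for all linear combinations in this regime.

\section{Problem setup}\label{sec:setup}

Let $X\in\R^{n\times p}$ be nonrandom, let $q\ge2$, and assume that
\[
Y=XB_*+E,
\]
where the rows of $E\in\R^{n\times q}$ are iid $N_q(0,\Sigma_*)$ and
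\[
\Sigma_*=\diag(\eta_*)R(\theta_*)\diag(\eta_*),\qquad R(\theta)=(1-\theta)I_q+\theta1_q1_q^T .
\]
The parameters $B_*\in\R^{p\times q}$, $\eta_*\in(0,\infty)^q$ and $\theta_*\in[0,1)$ are unknown. They may depend on $n$, as may $p$ and $q$.

Let $Y_k$, $b_k$ and $e_k$ be the $k$th columns of $Y$, $B_*$ and $E$. Let $S_k$ be the support of $b_k$, let $S$ be that of $B_*$, and let $d\ge1$ be a given upper bound on $\max_k|S_k|$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_n=\|\cdot\|/\sqrt n$, and
\[
Z=X^TX/n,\qquad D=(\Sigma_*^{-1}\otimes Z)_S,\qquad L=\log(npq),
\]
where the subscript $S$ selects the corresponding rows and columns.

Our benchmark $\hat B^{\rm or}$ is the GLS estimator that knows $S$ and $\Sigma_*$, so that $\vect(\hat B^{\rm or}-B_*)_S\sim N(0,D^{-1}/n)$. Let $M_k=I-X_{S_k}X_{S_k}^+$, where $^+$ denotes the pseudoinverse, and let $M=\sum_kM_k$ and $\kappa=\theta_*/(1-\theta_*)$. By Appendix \ref{app:gls}, the nonzero part of the $k$th column of $\hat B^{\rm or}$ is
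\begin{equation}\label{eq:gls}
X_{S_k}^+\Big\{Y_k-\eta_{*k}K\sum_{l=1}^q\eta_{*l}^{-1}M_lY_l\Big\},\qquad K=\kappa(I+\kappa M)^{-1}.
\end{equation}
We first estimate $S$. We then replace $\eta_{*k}$ and $\eta_{*l}^{-1}$ in \eqref{eq:gls} by two separate estimates, each of which is almost exactly unbiased up to a common factor.

\section{Computational algorithms}

\subsection{Algorithm for variable selection}

We use the square-root lasso \citep{belloni} with $\lambda=4\sqrt{L/n}$. The residual of the first response serves as an extra predictor for the others. This removes the shared noise, up to one unknown shift in each row of the standardized coefficient matrix. We estimate the shift by a median, in the spirit of the robust adjustments of \citet{sun} and \citet{cate}. The design constant $\Gamma$ and the absolute constant $C_1$ are specified in Section \ref{sec:theory}.

\begin{algorithm}[h]
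\caption{Variable selection}\label{alg:select}
\begin{algorithmic}
\STATE {\bf Step 1:} Let $\tilde b$ minimize $\|Y_1-Xb\|_n+\lambda\|b\|_1$, and set $\check\eta_1=s_1=\|Y_1-X\tilde b\|_n$. Let $\check b_1$ keep the $d$ largest entries of $\tilde b$ in absolute value, with zeros elsewhere. Set $g=Y_1-X\check b_1$.
\STATE {\bf Step 2:} For $k\ge2$, let $(c_k,\check b_k)$ minimize $\|Y_k-cg-Xb\|_n+\lambda\|b\|_1$. Set $s_k=\|Y_k-c_kg-X\check b_k\|_n$ and $\check\eta_k=|c_k|s_1+s_k$. Set $\check\sigma=s_2/\check\eta_2$.
\STATE {\bf Step 3:} Set $z_{jk}=(\check b_k)_j/\check\eta_k$ and $\mathcal C_j=\{k:|z_{jk}|\le C_1\Gamma\lambda\}$. Let ${\rm med}_j$ be a median of $(z_{jk})_{k\in\mathcal C_j}$. Declare entry $(j,k)$ zero if $k\in\mathcal C_j$ and $|z_{jk}-{\rm med}_j|\le C_1\Gamma\lambda\check\sigma$. The other entries form $\hat S$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm for efficient refitting}

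Let $\nu=\lceil\sqrt{ndL}\rceil$, and draw a uniformly distributed $n\times n$ orthogonal matrix $Q$ independently of the data. Split the rows of $(QX,QY)$ into pilot parts $(X^i,Y^i)$, $i=1,\ldots,6$, with $\nu$ rows each, and a main part $(X^0,Y^0)$ with $n-6\nu$ rows. For $\mathcal I\subseteq\{1,\ldots,q\}$, let $\Pi^i_{\mathcal I}$ project onto the orthogonal complement of the columns of $X^i$ indexed by $\bigcup_{k\in\mathcal I}\hat S_k$. For $k,l\in\mathcal I$, the ratio
\[
r^i_{\mathcal I}(k,l)=\|\Pi^i_{\mathcal I}Y^i_k\|\big/\|\Pi^i_{\mathcal I}Y^i_l\|
\]
estimates $\eta_{*k}/\eta_{*l}$, but its bias is too large for our purpose.

To correct it, let $J$ be the smallest nonnegative integer with $\nu^{J+1/2}\ge q$. For $k\ne l$, let $m_1,\ldots,m_{2J}$ be the first $2J$ indices that follow $k$ cyclically, skipping $l$. They exist because $q\ge2J+2$ when $\nu\ge16$. With $\mathcal I=\mathcal I_{kl}=\{k,l,m_1,\ldots,m_{2J}\}$ and two pilot parts $i,i'$, define
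\[
U_0=\{r^i_{\mathcal I}(k,l)\,r^{i'}_{\mathcal I}(k,l)\}^{1/2},\qquad
U_h=\{r^i_{\mathcal I}(m_{2h-1},m_{2h})\,r^{i'}_{\mathcal I}(m_{2h},m_{2h-1})\}^{1/2}\quad(1\le h\le J),
\]
\begin{equation}\label{eq:rho}
\rho^{ii'}_{kl}=U_0\sum_{j=0}^J\prod_{h=1}^j(1-U_h),\qquad \rho^{ii'}_{kk}=1.
\end{equation}
The unknown scales cancel in $U_1,\ldots,U_J$. These are therefore observable copies of the relative error of $U_0$, as in deconvolution with repeated measurements \citep{delaigle}. The sum in \eqref{eq:rho} is a truncated series estimator of the reciprocal of their mean, a familiar Monte Carlo device \citep{booth}. See \citet{bonhomme} for higher-order corrections in general incidental parameter problems.

For the correlation, put $\omega_k=r^1_{\{1,k\}}(k,1)$. For $i\in\{0,6\}$, with $y_k=Y^i_k/\omega_k$ and $\Pi_{kl}=\Pi^i_{\{k,l\}}$, define
\begin{equation}\label{eq:ab}
\hat\alpha_i=\frac1{q(q-1)}\sum_{k\ne l}\frac{\|\Pi_{kl}(y_k-y_l)\|^2}{2\tr\Pi_{kl}},\qquad
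\hat\beta_i=\frac1{q(q-1)}\sum_{k\ne l}\frac{y_k^T\Pi_{kl}y_l}{\tr\Pi_{kl}} .
\end{equation}

\begin{algorithm}[h]
\caption{Bias-corrected refitting}\label{alg:refit}
\begin{algorithmic}
\STATE {\bf Step 1:} Compute $t_k=\sum_l\rho^{23}_{kl}\,\omega_l$, $\;w_k=\sum_l\rho^{45}_{lk}/\omega_l$, and $\hat\kappa=\max(\hat\beta_6,0)/\hat\alpha_6$.
\STATE {\bf Step 2:} With $M_k=\Pi^0_{\{k\}}$, $M=\sum_kM_k$ and $\hat K=\hat\kappa(I+\hat\kappa M)^{-1}$, let the $k$th column of $\hat B$ vanish off $\hat S_k$ and equal, on $\hat S_k$,
\[
(X^0_{\hat S_k})^+\Big\{Y^0_k-\frac{q\,t_k}{t^Tw}\,\hat K\sum_{l=1}^qw_lM_lY^0_l\Big\}.
\]
\STATE {\bf Step 3:} Set $\hat\eta_k^2=\|M_kY_k^0\|^2/\tr M_k$, $\;\tilde\theta=\hat\beta_0/(\hat\alpha_0+\hat\beta_0)$, and $\hat\theta=\max(\tilde\theta,0)$.
\end{algorithmic}
\end{algorithm}

The two algorithms require $q$ convex programs and $O(q^2)$ projections. If a quantity is undefined, the output may be set arbitrarily.

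For $a\in\R^{|\hat S|}$ with blocks $a^{(k)}\in\R^{|\hat S_k|}$, let $v_k=\{(X^0_{\hat S_k})^+\}^Ta^{(k)}$. We estimate the variance of $a^T\vect(\hat B)_{\hat S}$ by
\[
\hat V=\frac{\hat\eta_1^2}{(1+\hat\kappa)t_1^2}\Big\{\sum_kt_k^2\|v_k\|^2+\Big(\sum_kt_kv_k\Big)^T\hat K\Big(\sum_kt_kv_k\Big)\Big\}.
\]

\section{Asymptotic statistical properties}\label{sec:theory}

All limits are as $n\to\infty$. We use the following conditions, in which $C_2$ is an absolute constant.

\begin{assumptionA}\leavevmode
\begin{enumerate}
\item[(A1)] $Z_{jj}=1$ for all $j$. There are a constant $c_0>0$ and a number $\Gamma=\Gamma_n$ such that $v^TZv\ge c_0\|v\|^2$ and $\|v\|_\infty\le\Gamma\|Zv\|_\infty$ whenever $\|v_{\mathcal T^c}\|_1\le3\|v_{\mathcal T}\|_1$ for some set $\mathcal T$ with $|\mathcal T|\le3d$.
\item[(A2)] $dL/n\to0$.
\item[(A3)] Every nonzero entry satisfies $|B_{*jk}|\ge C_2\Gamma\lambda\,\eta_{*k}\sqrt{1-\theta_*}$.
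\item[(A4)] Call an entry weak if $0<|B_{*jk}|<C_2\Gamma\lambda\,\eta_{*k}$. In each row that has a weak entry, the zeros outnumber the positive weak entries, and they also outnumber the negative weak entries.
\end{enumerate}
\end{assumptionA}

The first inequality in (A1) is a restricted eigenvalue condition \citep{bickel}. The second defines a cone invertibility factor \citep{ye}, and it follows from the first with $\Gamma=7\sqrt d/c_0$. If $Z$ is invertible, one may also take $\Gamma$ to be the largest absolute row sum of $Z^{-1}$. Condition (A4) holds if each row either has a majority of zeros or has no weak entry, so dense rows are permitted. For standardized predictors, all four conditions hold for large $n$ when $p,q,B_*,\Sigma_*$ are fixed and $Z$ has a positive definite limit.

The following theorem is our main result. Let $\hat\phi=q^{-1}\sum_k\hat\eta_k^2/\eta_{*k}^2$. Under compound symmetry this is the ratio of $\hat\eta^2=q^{-1}\sum_k\hat\eta_k^2$ to the common variance.

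\begin{theorem}\label{thm:main}
There are absolute constants $C_1$ and $C_2$ such that the following hold under {\rm(A1)--(A4)}, for arbitrary sequences $q\ge2$, $\eta_*\in(0,\infty)^q$ and $\theta_*\in[0,1)$.
\begin{enumerate}
\item[(i)] $P(\hat S=S)\to1$.
\item[(ii)] For every nonrandom sequence of nonzero $a\in\R^{|S|}$, with $V=a^TD^{-1}a/n$,
\[
\frac{a^T\vect(\hat B-\hat B^{\rm or})_S}{\sqrt V}=O_p\Big\{\Big(\frac{dL}n\Big)^{1/4}\Big\},\qquad
\frac{a^T\vect(\hat B-B_*)_S}{\sqrt V}\to_dN(0,1),\qquad \frac{\hat V}{V}\to_p1 .
\]
\item[(iii)] Both
\[
\sqrt{\frac{nq}{2\{1+(q-1)\theta_*^2\}}}\,(\hat\phi-1)\qquad\text{and}\qquad
\sqrt{\frac{nq(q-1)}2}\,\frac{\tilde\theta-\theta_*}{(1-\theta_*)\{1+(q-1)\theta_*\}}
\]
converge in distribution to $N(0,1)$. If $\theta_*\sqrt{(q-1)/\{1+(q-1)\theta_*^2\}}\to\varrho$, they converge jointly to a bivariate normal distribution with correlation $\varrho$.
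\end{enumerate}
\end{theorem}

Since the sequences are arbitrary, the approximations are uniform in $a$ and in the parameters. The limit in (iii) is that of the compound symmetry maximum likelihood estimator computed from the true standardized errors, without the constraint $\theta\ge0$. Since $\hat\theta=\max(\tilde\theta,0)$, part (iii) also gives the limit of $\hat\theta$ at and near the boundary $\theta_*=0$.

Theorem 1 of \citet{ham} assumes finite fourth moments. The next result shows that our estimator retains its conclusions in that setting.

\begin{corollary}\label{cor:fixed}
Fix $p$, $q$, $B_*$ and $\Sigma_*=\eta_*^2R(\theta_*)$, where $\eta_*$ is a scalar. Suppose that $Z_{jj}=1$, that $Z\to Z_\infty\succ0$, and that the rows of $E$ are iid copies of a vector $\epsilon$ with mean zero, covariance $\Sigma_*$ and finite fourth moments. Take $d=p$, and take $\Gamma$ to be the largest absolute row sum of $Z^{-1}$. Then $P(\hat S=S)\to1$,
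\[
\sqrt n\vect(\hat B-B_*)_S\to_dN\big(0,\{(\Sigma_*^{-1}\otimes Z_\infty)_S\}^{-1}\big),\qquad
\sqrt n\begin{pmatrix}\hat\eta^2-\eta_*^2\\ \tilde\theta-\theta_*\end{pmatrix}\to_dN_2(0,W\Psi W^T).
\]
Here $\Psi$ is the covariance matrix of $\big(\|\epsilon\|^2/q,\ \|\epsilon-\bar\epsilon1_q\|^2/(q-1)\big)$, and $W$ has rows $(1,0)$ and $\eta_*^{-2}(1-\theta_*,-1)$.
\end{corollary}

The corresponding limit in \citet{ham} is displayed with a vector in place of the Jacobian matrix $W$.

\section{Necessity of the correction and the signal conditions}

It is natural to estimate $\Sigma_*$ from residuals and substitute the result into GLS. The next proposition shows that this cannot give Theorem \ref{thm:main}(ii), even with one predictor and known support.

\begin{proposition}\label{prop:plugin}
Let $X=1_n$, $\eta_*=1_q$, $\theta_*=1/2$ and $q=2m$, and let the first $m$ coefficients be the nonzero ones. Let $\eta^\dagger\in(0,\infty)^q$ and $\theta^\dagger\in[0,1)$ be functions of the matrix of residuals from the column means. Suppose that $\eta^\dagger$ is equivariant under permutations and positive rescalings of the responses, and that
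\[
P\big(\eta^\dagger\in[1/2,2]^q,\ \theta^\dagger\ge1/4\big)\to1 .
\]
Let $B^\dagger$ be the GLS estimator on $S$ with covariance matrix $\diag(\eta^\dagger)R(\theta^\dagger)\diag(\eta^\dagger)$. If $q/n^2\to\infty$, then for $a=1_m$,
\[
|a^T\vect(B^\dagger-B_*)_S|/\sqrt V\to_p\infty .
\]
\end{proposition}

Sample standard deviations satisfy the hypotheses on $\eta^\dagger$ when $\log q=o(n)$. Multiplying them by a correction factor leaves $B^\dagger$ unchanged.

\begin{remark}
Maximum likelihood also fails part (iii). Under compound symmetry with $X=1_n$, $\theta_*=0$ and no zero coefficient, its variance estimator divided by the true variance is distributed as $\chi^2_{(n-1)q}/(nq)$. The bias $-1/n$ dominates the standard deviation when $q/n\to\infty$.
\end{remark}

We now turn to (A3) and (A4).

\begin{proposition}\label{prop:lower}
Suppose that $Z_{jj}=1$ for all $j$ and that $\Sigma_*$ is known. Over each of the following families, every support estimator has maximal error probability at least $1/2-o(1)$.
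\begin{enumerate}
\item[(a)] The $pq$ matrices with a single nonzero entry $B_{*jk}=\eta_{*k}\sqrt{(1-\theta_*)\log(pq)/n}$, when $pq\to\infty$.
\item[(b)] The two matrices with first rows $(b1_m^T,0_m^T)$ and $(0_m^T,-b1_m^T)$ and all other rows zero, when $q=2m$, $\eta_*=1_q$, $b>0$ and $nb^2/\theta_*\to0$.
\end{enumerate}
\end{proposition}

By (a), condition (A3) is optimal up to a constant factor when $\Gamma=O(1)$ and $\log n=O(\log(pq))$. If $\Gamma^2L(1-\theta_*)\to0$, the matrices in (b) can satisfy (A3). Hence ties cannot be allowed in (A4).

\section{Conclusion}

Under equicorrelation, neither an unknown support nor $q\gg n$ unknown variances need cost any first-order efficiency. This holds for every linear combination of the nonzero coefficients and at every strength of association.

Our guarantees concern Algorithms \ref{alg:select} and \ref{alg:refit}. We have not analyzed the joint penalized likelihood minimizer in high dimensions, and Proposition \ref{prop:plugin} does not cover it. Our high-dimensional proofs use Gaussian errors, the algorithms take upper bounds $d$ and $\Gamma$ as inputs, and the constants have not been optimized.

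\appendix

\section{Derivation of the representation \eqref{eq:gls}}\label{app:gls}

GLS and both algorithms are equivariant under positive rescaling of each response. We therefore take $\eta_*=1_q$ in all proofs. We write
\[
\theta=\theta_*,\qquad R=R(\theta),\qquad\sigma^2=1-\theta,\qquad\gamma=1+(q-1)\theta,
\]
so that $1+\kappa=\sigma^{-2}$ and $1+q\kappa=\gamma/\sigma^2$.

Given $a$, let $v_k=(X_{S_k}^+)^Ta^{(k)}$ and $\bar v=\sum_kv_k$. Note that $M_kv_k=0$. The estimator \eqref{eq:gls} is linear and unbiased, and its error in the direction $a$ is
\begin{equation}\label{eq:T0}
T_0=\sum_kv_k^Te_k-\bar v^TK\sum_lM_le_l=\sum_lg_l^Te_l,\qquad g_l=v_l-M_lK\bar v .
\end{equation}
Since $\sum_lg_l=(I+\kappa M)^{-1}\bar v$, we have
\[
\cov(e_l,T_0)=\sigma^2g_l+\theta\sum_kg_k=\sigma^2\{v_l+(I-M_l)K\bar v\}.
\]
Thus $T_0$ is uncorrelated with every $M_lY_l$. The entries of these vectors span the linear unbiased estimators of zero, so \eqref{eq:gls} is the GLS estimator. Its variance in the direction $a$ is
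\begin{equation}\label{eq:V0}
V_0=\sum_lg_l^T\cov(e_l,T_0)=\sigma^2\Big(\sum_k\|v_k\|^2+\bar v^TK\bar v\Big).
\end{equation}
These formulas hold for any design. In the proof of Theorem \ref{thm:main}, $T_0$ and $V_0$ refer to the main part $(X^0,Y^0)$.

\section{Proof of Theorem \ref{thm:main}}

The proof uses five lemmas. Throughout, (A1)--(A4) hold, $n$ is large, and $C$ denotes an absolute constant that may change from line to line.

\begin{lemma}\label{lem:select}
For suitable absolute constants $C_1$ and $C_2$, $P(\hat S=S)\to1$.
\end{lemma}

\begin{proof}
We work on the event that, for all $k$,
\begin{gather}
\|X^Te\|_\infty/n\le\lambda\|e\|_n/2\quad\text{for all }e\in{\rm span}(e_1,e_k),\label{eq:ev1}\\
1/2\le\|e_k\|_n\le2,\qquad\|e_k-e_1\|_n\le2\sigma,\qquad\min_c\|e_2-ce_1\|_n\ge\sigma/2.\label{eq:ev2}
\end{gather}
For $k\ge2$ the span is a uniformly distributed plane. Its squared cosine with a column of $X$ is Beta$(1,(n-2)/2)$, and exceeds $\lambda^2/4$ with probability $(1-4L/n)^{(n-2)/2}\le e^{-L}$. So \eqref{eq:ev1} fails with probability at most $1/n$. Chi-square tail bounds and $\log q=o(n)$ show that \eqref{eq:ev2} has probability tending to one.

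We first record a standard bound. Let $y=X\beta+e$, where the support $\mathcal T$ of $\beta$ has at most $3d$ elements and $e\neq0$ satisfies \eqref{eq:ev1}. Let $\beta+v$ minimize $\|y-Xb\|_n+\lambda\|b\|_1$, with residual norm $s=\|e-Xv\|_n$. Convexity and optimality give
\[
\|e\|_n-\lambda\|v\|_1/2\le s\le\|e\|_n+\lambda(\|v_{\mathcal T}\|_1-\|v_{\mathcal T^c}\|_1).
\]
So $v$ lies in the cone of (A1). The first-order condition gives $\|Zv\|_\infty\le\lambda(s+\|e\|_n/2)$, and
\[
\|v\|_1^2\le48d\|v\|^2\le48d\|v\|_1\|Zv\|_\infty/c_0 .
\]
Put $\varepsilon=48d\lambda^2/c_0$, which is at most $1/20$ by (A2). Then $\lambda\|v\|_1\le\varepsilon(s+\|e\|_n/2)$. Hence $s\le3\|e\|_n/2$ and
\begin{equation}\label{eq:sqrt}
\big|s-\|e\|_n\big|\le\lambda\|v\|_1\le2\varepsilon\|e\|_n,\qquad\|v\|_\infty\le2\Gamma\lambda\|e\|_n .
\end{equation}

Let $h=\check b_1-b_1$, which has at most $2d$ nonzero entries. The vector $\check b_1$ is a best $d$-sparse approximation to $\tilde b$ in both $\ell_1$ and $\ell_\infty$. So \eqref{eq:sqrt} gives $\lambda\|h\|_1\le4\varepsilon\|e_1\|_n$ and $\|h\|_\infty\le8\Gamma\lambda$.

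For $k\ge2$, put $e(c)=e_k-ce_1$, so that $Y_k-cg=X(b_k+ch)+e(c)$. Thus \eqref{eq:sqrt} applies to $\check b_k$ with $\beta=b_k+c_kh$ and $e=e(c_k)$. Comparing the objective in Step 2 at $(c_k,\check b_k)$ and at $(1,b_k+h)$ yields
\[
(1-4\varepsilon)\|e(c_k)\|_n\le\|e(1)\|_n+|c_k-1|\lambda\|h\|_1\le\|e(1)\|_n+4\varepsilon\{\|e(c_k)\|_n+\|e(1)\|_n\},
\]
where we used $(c_k-1)e_1=e(1)-e(c_k)$. Hence $\|e(c_k)\|_n\le2\|e(1)\|_n\le4\sigma$ and $|c_k-1|\le12\sigma$. By \eqref{eq:sqrt},
\[
\|\check b_k-b_k-h\|_\infty\le C\Gamma\lambda\sigma,\qquad|\check\eta_k-s_1|\le C\sigma,\qquad
\check\eta_k\ge0.9\{|c_k|\|e_1\|_n+\|e(c_k)\|_n\}\ge0.45 .
\]
Also $0.45\le s_1\le3$ and $0.45\sigma\le s_2\le5\sigma$. So there is an absolute constant $C_0\ge1$ such that all $\check\eta_k$ and $\check\sigma/\sigma$ lie in $[1/C_0,C_0]$ and, for all $j$ and $k$,
\[
|h_j/s_1|\le C_0\Gamma\lambda,\qquad|z_{jk}-B_{*jk}/\check\eta_k-h_j/s_1|\le C_0\Gamma\lambda\sigma .
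\]

Take $C_1=2C_0^2$ and $C_2=5C_0^4$. Then $\mathcal C_j$ contains every zero of row $j$, and its other members are weak. Suppose that $\mathcal C_j$ is nonempty. By (A4), more than half of its members have $B_{*jk}\le0$, and more than half have $B_{*jk}\ge0$. Therefore $|{\rm med}_j-h_j/s_1|\le C_0\Gamma\lambda\sigma$. A zero entry then has $|z_{jk}-{\rm med}_j|\le2C_0\Gamma\lambda\sigma\le C_1\Gamma\lambda\check\sigma$. By (A3), a nonzero entry has $|z_{jk}-{\rm med}_j|\ge(5C_0^3-2C_0)\Gamma\lambda\sigma>C_1\Gamma\lambda\check\sigma$.
\end{proof}

In the remaining lemmas, Algorithm \ref{alg:refit} is run with $S$ in place of $\hat S$. Given $Q$, the seven parts are independent. The error columns of part $i$ can be written as $\sqrt\theta f^i+\sigma\xi^i_k$, where the $f^i$ and $\xi_k^i$ are independent standard normal vectors. Let $\mathcal F$ be the $\sigma$-field generated by $Q$, part 1, and $f^1,\ldots,f^5$. Define $\delta,\zeta\in\R^q$ by
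\[
t_k=(1+\delta_k)\sum_l\omega_l,\qquad w_k=(1+\zeta_k)\sum_l\omega_l^{-1}.
\]

\begin{lemma}\label{lem:scale}
We have $\|\omega-1_q\|^2=O_p(q\sigma^2/\nu)$. On an event in $\mathcal F$ whose probability tends to one, $\|\omega-1_q\|_\infty\le8\sigma\sqrt{L/\nu}$ and
\[
\E(\delta\delta^T\mid\mathcal F)\preceq\epsilon_n\sigma^2I_q,\qquad\E(\zeta\zeta^T\mid\mathcal F)\preceq\epsilon_n\sigma^2I_q,\qquad\epsilon_n=CL/\nu .
\]
\end{lemma}

\begin{proof}
Note that $J\le L$ and $dL=o(\nu)$. Parts 1--5 use at most $5q^2$ projections $\Pi$, each of rank at least $\nu-(2J+2)d\ge\nu/2$. By a chi-square bound, with probability tending to one they all satisfy $\|\Pi f\|^2\ge\nu/4$, where $f$ is the factor of the corresponding part. We condition on $Q$ and on such factors.

Fix one projection. The variables $\ell_k=\|\Pi(\sqrt\theta f+\sigma\xi_k)\|$ are iid. For $x\ge0$, the Laplace transform of the noncentral chi-square distribution gives
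\[
-\log\E e^{-x\ell_k^2}=\frac{\tr\Pi}2\log(1+2x\sigma^2)+\frac{\|\Pi f\|^2}2\,\frac{2x\theta}{1+2x\sigma^2}\ge\frac\nu8\log(1+2x).
\]
The inequality follows from concavity of the logarithm, since $\sigma^2+\theta=1$. Hence
\[
\E\ell_k^{-4}=\int_0^\infty x\,\E e^{-x\ell_k^2}\,dx\le C/\nu^2,\qquad P(\ell_k^2\le\nu/16)\le e^{\nu/16}3^{-\nu/8}\le e^{-\nu/16}.
\]
The difference $\ell_k-\ell_l$ has mean zero and is $\sqrt2\sigma$-Lipschitz in $(\xi_k,\xi_l)$. By Gaussian concentration, $P(|\ell_k-\ell_l|>\sigma x)\le2e^{-x^2/4}$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:ratio}
\E(\ell_k/\ell_l-1)^2\le\varsigma^2:=C\sigma^2/\nu .
\end{equation}
The claims about $\omega$ follow from \eqref{eq:ratio} and from a union bound with $x=2\sqrt L$.

Now condition on $\mathcal F$. For a fixed pair $k\ne l$, the variables $U_0,\ldots,U_J$ use the same two projections and disjoint pairs of responses. So they are iid, and $U_0$ has the same distribution as $1/U_0$. A geometric mean lies between its two arguments, so after doubling the constant in \eqref{eq:ratio} we have $\E(U_0-1)^2\le\varsigma^2$. Therefore
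\[
0\le\E U_0-1=\tfrac12\E\{(U_0-1)(1-1/U_0)\}\le\varsigma^2 .
\]
By independence, $\E\rho_{kl}=1-(1-\E U_0)^{J+1}$. Together with the triangle inequality in $L^2$, this gives
\[
|\E\rho_{kl}-1|\le\varsigma^{2J+2},\qquad\{\E(\rho_{kl}-1)^2\}^{1/2}\le\varsigma+(1+\varsigma)\sum_{j\ge1}\varsigma^j\le4\varsigma .
\]

Write $\delta_k=\sum_l\pi_l(\rho^{23}_{kl}-1)$, where $\pi_l=\omega_l/\sum_j\omega_j\le2/q$. Since $\varsigma^2\le\nu^{-1/2}$, the choice of $J$ gives
\[
\|\E\delta\|^2\le q\varsigma^{4J+4}\le q\nu^{-J-1/2}\varsigma^2\le\varsigma^2 .
\]
Next, let $\mathcal N_k=\{k,\ldots,k+2J+1\}$ modulo $q$, so that $\mathcal I_{kl}\subseteq\mathcal N_k\cup\mathcal N_l$. For fixed $(k,l)$, let $\mathcal B$ be the set of $j$ for which $\mathcal N_j$ meets $\mathcal N_k\cup\mathcal N_l$. Then $|\mathcal B|\le8J+6$, and $\rho_{k'l'}$ is independent of $\rho_{kl}$ unless $k'\in\mathcal B$ or $l'\in\mathcal B$. The sum of $\pi_{l'}$ over such pairs $(k',l')$ is at most $3|\mathcal B|$. Hence
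\[
\sum_{k'}|\cov(\delta_k,\delta_{k'})|\le48(8J+6)\varsigma^2\qquad\text{for every }k,
\]
which bounds the operator norm of $\cov(\delta)$. Adding $\|\E\delta\|^2$ proves the claim for $\delta$. The same argument applies to $\zeta$, with $\rho^{45}_{lk}$ and weights proportional to $1/\omega_l$.
\end{proof}

For the next lemma, fix $i\in\{0,6\}$. Let $N$ be the number of rows of part $i$, let $e_k$ now denote its error columns, and let $\bar e$ be their average. Define
\[
\alpha^\circ=\frac{\sum_k\|e_k-\bar e\|^2}{N(q-1)},\qquad\gamma^\circ=\frac{q\|\bar e\|^2}N,
\]
\[
G_1=\sqrt{\frac N2}\Big(\frac{\gamma^\circ}\gamma-1\Big),\qquad G_2=\sqrt{\frac{N(q-1)}2}\Big(\frac{\alpha^\circ}{\sigma^2}-1\Big).
\]
Then $G_1$ and $G_2$ are independent standardized chi-square variables with $N$ and $N(q-1)$ degrees of freedom, so $(G_1,G_2)\to_dN_2(0,I_2)$.

\begin{lemma}\label{lem:cov}
Let $F_i=(1+q\hat\beta_i/\hat\alpha_i)/(1+q\kappa)$. Then
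\[
\sqrt{N/2}\,(F_i-1)=G_1-G_2/\sqrt{q-1}+o_p(1).
\]
For $i=0$ we also have
\[
q\sqrt{\frac N{2\tr R^2}}\,(\hat\phi-1)=\frac{\gamma G_1+\sqrt{q-1}\,\sigma^2G_2}{\sqrt{\tr R^2}}+o_p(1).
\]
\end{lemma}

\begin{proof}
We condition on $\mathcal F$, on the event of Lemma \ref{lem:scale}. A common rescaling of the $y_k$ does not change $F_i$. So in \eqref{eq:ab} we may replace $y_k$ by $u_ke_k$, where $u_k=q\omega_k^{-1}/\sum_l\omega_l^{-1}$. Then $\sum_ku_k=q$, $\|u-1_q\|_\infty=o(\sigma)$, and $\Delta:=\|u-1_q\|^2/(q-1)=O_p(\sigma^2/\nu)$. Direct calculation gives
\begin{equation}\label{eq:means}
\E\hat\beta_i=\theta(1-\Delta/q),\qquad\E\hat\alpha_i=\sigma^2(1-\Delta/q)+\Delta .
\end{equation}
With $u=1_q$ and $\Pi_{kl}=I$, the statistics in \eqref{eq:ab} would be $\alpha^\circ$ and $\beta^\circ=(\gamma^\circ-\alpha^\circ)/q$, whose means are $\sigma^2$ and $\theta$.

To bound the variances of the differences, we use
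\begin{equation}\label{eq:isserlis}
\cov(e_k^TAe_l,\,e_{k'}^TA'e_{l'})=(R_{kk'}R_{ll'}+R_{kl'}R_{lk'})\tr(AA')
\end{equation}
for symmetric $A$ and $A'$. We also use that a projection $\Pi$ of rank at least $N-2d$ satisfies
\[
\|\Pi/\tr\Pi-I/N\|_F^2=1/\tr\Pi-1/N=o(1/N).
\]

The difference $\hat\beta_i-\beta^\circ$ is the average of $e_k^TA_{kl}e_l$ over $k\ne l$, where $A_{kl}=u_ku_l\Pi_{kl}/\tr\Pi_{kl}-I/N$ and $\max_{k\neq l}\|A_{kl}\|_F^2=o(1/N)$. The entries of $R$ are nonnegative and sum to $q\gamma$. So \eqref{eq:isserlis} gives $\var(\hat\beta_i-\beta^\circ)=o\{\gamma^2/(q^2N)\}$.

With $x=e_k-e_l$ and $x'=u_ke_k-u_le_l$, the difference $2(\hat\alpha_i-\alpha^\circ)$ is the average of
\[
x'^T(\Pi_{kl}/\tr\Pi_{kl}-I/N)x'+(x'-x)^T(x'+x)/N .
\]
The entries of $x$ and $x'$ have standard deviation $O(\sigma)$, and those of $x'-x$ have standard deviation $o(\sigma)$. So these terms have standard deviation $o(\sigma^2/\sqrt N)$ uniformly in $(k,l)$, and so does their average.

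Since $1/\nu=o(n^{-1/2})$, we conclude that
\[
\hat\alpha_i=\alpha^\circ+o_p(\sigma^2/\sqrt N),\qquad\hat\alpha_i+q\hat\beta_i=\gamma^\circ+o_p(\gamma/\sqrt N).
\]
Taking the ratio proves the first claim.

For the second, let $\phi^\circ=\sum_k\|e_k\|^2/(Nq)=\{\gamma^\circ+(q-1)\alpha^\circ\}/q$. The claimed expansion holds exactly for $\phi^\circ$. The difference $\hat\phi-\phi^\circ=q^{-1}\sum_ke_k^T(M_k/\tr M_k-I/N)e_k$ has mean zero, and by \eqref{eq:isserlis} its variance is $o\{\tr R^2/(q^2N)\}$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $T_{\rm or}=a^T\vect(\hat B^{\rm or}-B_*)_S$. With probability tending to one, each $X^0_{S_k}$ has full column rank and $V\le V_0\le V/(1-96\nu/n)$. Moreover, $T_0-T_{\rm or}=O_p(\sqrt{V\nu/n})$.
\end{lemma}

\begin{proof}
For a fixed unit vector $x$, the vector $Qx$ is distributed as a normalized standard normal vector. By chi-square bounds, its $6\nu$ pilot coordinates have squared norm above $24\nu/n$ with probability at most $2e^{-\nu/C}$. Take a $1/2$-net, of size at most $5^{2d}$, of the unit sphere in the column space of each $X_{S_k\cup S_l}$. Since $d+\log q=o(\nu)$, with probability tending to one
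\[
\|X^0b\|^2\ge(1-96\nu/n)\|Xb\|^2\quad\text{for all $b$ supported in some }S_k\cup S_l .
\]
With (A1), this gives the claim about rank.

We have $R^{-1}=\gamma^{-1}I_q+(\sigma^{-2}-\gamma^{-1})(I_q-1_q1_q^T/q)$. So for a matrix $B$ supported on $S$, with columns $B_k$,
\[
\tr(B^TX^TXBR^{-1})=\frac1\gamma\sum_k\|XB_k\|^2+\Big(\frac1{\sigma^2}-\frac1\gamma\Big)\frac1q\sum_{k<l}\|X(B_k-B_l)\|^2 .
\]
The coefficients are nonnegative, and the same identity holds for $X^0$. Hence the information matrix of the main part lies between $(1-96\nu/n)nD$ and $nD$, which gives the bounds on $V_0$. Given $Q$, GLS on the main part is linear and unbiased. By the Gauss--Markov theorem, $\E\{(T_0-T_{\rm or})^2\mid Q\}=V_0-V$.
\end{proof}

\begin{lemma}\label{lem:eff}
Let $T=a^T\vect(\hat B-B_*)_S$. Then $T-T_0=O_p(\sqrt{\epsilon_nV_0})$ and $\hat V/V_0\to_p1$.
\end{lemma}

\begin{proof}
Let $\tau=|\hat\kappa-\kappa|/(\kappa+1/q)$. By Lemma \ref{lem:cov}, $\tau\le|F_6-1|=O_p(\nu^{-1/2})$. We condition on $\mathcal F$ and part 6, on the events of Lemmas \ref{lem:scale} and \ref{lem:split} and on $\{\tau\le1/2\}$. Then $\hat\kappa$ is fixed, and $\delta$, $\zeta$ and the error matrix $(e_1,\ldots,e_q)$ of the main part are independent. Put
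\[
\tilde v=\sum_k\delta_kv_k,\qquad\psi_0=\sum_lM_le_l,\qquad\psi_1=\sum_l\zeta_lM_le_l,\qquad\psi=\psi_0+\psi_1,
\]
and $c=\{1+(1_q^T\delta+1_q^T\zeta+\delta^T\zeta)/q\}^{-1}$. Then $T=\sum_kv_k^Te_k-c(\bar v+\tilde v)^T\hat K\psi$. By \eqref{eq:T0},
\begin{equation}\label{eq:four}
T_0-T=(c-1)\bar v^T\hat K\psi+c\,\tilde v^T\hat K\psi+\bar v^T(\hat K-K)\psi+\bar v^TK\psi_1 .
\end{equation}

By Lemma \ref{lem:scale}, each of $1_q^T\delta$, $1_q^T\zeta$ and $\delta^T\zeta$ has second moment at most $q\epsilon_n\sigma^2$. Also $\|\bar v\|^2\le q\sum_k\|v_k\|^2$. Together with \eqref{eq:V0} and Lemma \ref{lem:scale}, these facts give
\begin{equation}\label{eq:pieces}
c-1=O_p(\sigma\sqrt{\epsilon_n/q}),\qquad\E\|\tilde v\|^2\le\epsilon_nV_0,\qquad\sigma^2\bar v^T(K+I/q)\bar v\le V_0 .
\end{equation}
Let $H=M(I+\kappa M)$, so that $\cov(\psi_0)=\sigma^2H$. For a fixed vector $h$, conditioning on the errors and applying Lemma \ref{lem:scale} gives
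\begin{equation}\label{eq:psi}
\E(h^T\psi_1)^2\le\epsilon_n\sigma^2\sum_l\E(h^TM_le_l)^2=\epsilon_n\sigma^2h^TMh,\qquad\text{and so}\qquad\E(h^T\psi)^2\le4\sigma^2h^THh .
\end{equation}

The matrices $H$, $K$ and $\hat K$ are functions of $M$, whose eigenvalues $\mu$ lie in $[0,q]$. For such $\mu$ we have $|\hat\kappa-\kappa|\mu\le\tau(1+\kappa\mu)$, and so $1+\hat\kappa\mu\ge(1+\kappa\mu)/2$. The corresponding eigenvalue of $\hat K-K$ is $(\hat\kappa-\kappa)/\{(1+\hat\kappa\mu)(1+\kappa\mu)\}$. That of $(\hat K-K)H(\hat K-K)$ is
\[
\frac{(\hat\kappa-\kappa)^2\mu}{(1+\hat\kappa\mu)^2(1+\kappa\mu)}\le\frac{4\tau^2(\kappa+1/q)}{(1+\kappa\mu)^2}.
\]
Therefore
\begin{equation}\label{eq:K}
\pm(\hat K-K)\preceq2\tau(K+I/q),\qquad(\hat K-K)H(\hat K-K)\preceq4\tau^2(K+I/q).
\end{equation}
Since $KHK\preceq\kappa I$ and $K\preceq\kappa I$, it follows that $\hat KH\hat K\preceq4(1+\kappa)I=4\sigma^{-2}I$. Thus $\E(h^T\hat K\psi)^2\le16\|h\|^2$ by \eqref{eq:psi}.

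We can now bound the four terms of \eqref{eq:four}. By \eqref{eq:pieces}, the first is $O_p(\sigma\sqrt{\epsilon_n/q}\,\|\bar v\|)=O_p(\sqrt{\epsilon_nV_0})$. The second is $O_p(\sqrt{\epsilon_nV_0})$, because $\tilde v$ is independent of $\psi$. The third has second moment at most $16\tau^2V_0$, by \eqref{eq:pieces}--\eqref{eq:K}. The fourth has second moment at most $\epsilon_n\sigma^2\bar v^TKMK\bar v\le\epsilon_nV_0$, because $KMK\preceq K$. This proves the first claim.

For the second claim, write
\[
\hat V=\frac{\hat\eta_1^2}{(1+\hat\kappa)(1+\delta_1)^2}\Big\{\sum_k(1+\delta_k)^2\|v_k\|^2+(\bar v+\tilde v)^T\hat K(\bar v+\tilde v)\Big\}.
\]
We have $\hat\eta_1\to_p1$, $\delta_1\to_p0$ and $|\sigma^2(1+\hat\kappa)-1|\le\tau$, so the leading factor is $\sigma^2\{1+o_p(1)\}$. By Lemma \ref{lem:scale}, \eqref{eq:pieces} and \eqref{eq:K}, each of $\sum_k\delta_k^2\|v_k\|^2$, $\bar v^T(\hat K-K)\bar v$ and $\tilde v^T\hat K\tilde v\le\hat\kappa\|\tilde v\|^2$ is $o_p(V_0/\sigma^2)$. The Cauchy--Schwarz inequality handles the cross terms, and the claim follows from \eqref{eq:V0}.
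\end{proof}

We now combine the lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is Lemma \ref{lem:select}. It implies that the output of Algorithm \ref{alg:refit} equals, with probability tending to one, the output computed from $S$. So it suffices to study the latter.

Lemmas \ref{lem:split} and \ref{lem:eff} give $\hat V/V\to_p1$ and
\[
(T-T_{\rm or})/\sqrt V=O_p\big(\sqrt{L/\nu}+\sqrt{\nu/n}\big)=O_p\{(dL/n)^{1/4}\}.
\]
Since $T_{\rm or}\sim N(0,V)$, part (ii) follows.

For part (iii), note that $N/n\to1$ for the main part, that $\gamma\le q$, and that
\[
\tilde\theta-\theta=\frac{\sigma^2\gamma}q\,\frac{F_0-1}{1+(F_0-1)\gamma/q},\qquad\tr R^2=\gamma^2+(q-1)\sigma^4=q\{1+(q-1)\theta^2\}.
\]
By Lemma \ref{lem:cov}, the two statistics in (iii) equal
\[
\frac{\gamma G_1+\sqrt{q-1}\,\sigma^2G_2}{\sqrt{\tr R^2}}+o_p(1)\qquad\text{and}\qquad\frac{\sqrt{q-1}\,G_1-G_2}{\sqrt q}+o_p(1).
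\]
Both coefficient vectors have unit length. Since $\gamma-\sigma^2=q\theta$, their inner product is $\theta\sqrt{(q-1)/\{1+(q-1)\theta^2\}}$. This proves (iii).
\end{proof}

\section{Proofs of the remaining results}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
We have $E^TE/n=R+O_p(n^{-1/2})$ and $X^TE/n=O_p(n^{-1/2})=o_p(\lambda)$. So \eqref{eq:ev1} and \eqref{eq:ev2} hold with probability tending to one. The rest of the proof of Lemma \ref{lem:select} is deterministic, and thus $P(\hat S=S)\to1$.

Condition on $Q$, and run Algorithm \ref{alg:refit} with $S$. For large $n$, $J=0$. The scale and correlation statistics are then functions of a fixed number of forms $e_k^T\Pi e_l/\tr\Pi$, where $\Pi$ is a nonrandom projection in $\R^n$. For symmetric $A$, $\E e_k^TAe_l=R_{kl}\tr A$, and finite fourth moments give $\var(e_k^TAe_l)=O(\|A\|_F^2)$. So the pilot forms equal $R_{kl}+O_p(\nu^{-1/2})$, and the forms of the main part equal $e_k^Te_l/n+O_p(\sqrt\nu/n)$.

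In particular, $\delta$, $\zeta$ and $\hat\kappa-\kappa$ are $o_p(1)$. The column space of $X^0$ contains every $v_k$ and is invariant under every $M_l$. So \eqref{eq:four} involves only the projections of the errors onto this space, which are $O_p(1)$. Hence $T-T_0=o_p(\sqrt{V_0})$. Lemma \ref{lem:split} uses only the covariance of the errors. Convergence of $Z$ implies $\max_{i,j}X_{ij}^2/n\to0$, so $T_{\rm or}/\sqrt V\to_dN(0,1)$ by Lindeberg's theorem. The Cram\'er--Wold device gives the limit of $\hat B$.

After the rescaling in the proof of Lemma \ref{lem:cov}, $\hat\alpha_0$ and $\hat\beta_0$ are quadratic in $u$ and linear in the forms. When the forms equal $R_{kl}$, their values are given by \eqref{eq:means}. So replacing $u$ by $1_q$ changes them by $O_p\{\nu^{-1}+(n\nu)^{-1/2}\}=o_p(n^{-1/2})$. Up to $o_p(n^{-1/2})$, both $\hat\eta^2$ and $\hat\alpha_0+\hat\beta_0$ therefore equal the sample mean of $\|\epsilon\|^2/q$, and $\hat\alpha_0$ equals that of $\|\epsilon-\bar\epsilon1_q\|^2/(q-1)$. The central limit theorem and the delta method for $(x,y)\mapsto(x,1-y/x)$ finish the proof.
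\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plugin}]
Let $\kappa^\dagger=\theta^\dagger/(1-\theta^\dagger)$ and $c=m\kappa^\dagger/(1+m\kappa^\dagger)$, so that $c=1+O_p(1/q)$. Let $A_1$ be the average of $\eta^\dagger_k$ over $k\le m$, and let $A_2$ be that of $1/\eta^\dagger_l$ over $l>m$. With $\bar E_k$ the mean of the $k$th column of $E$, \eqref{eq:gls} shows that the error in the direction $a$ is
\[
T^\dagger=\sum_{k\le m}\bar E_k-cA_1\sum_{l>m}\bar E_l/\eta^\dagger_l .
\]
The column means are independent of the residuals. Given the residuals, $T^\dagger$ is therefore centered normal with variance at least $m^2(1-cA_1A_2)^2/(2n)$. By \eqref{eq:V0}, $V\le m/n$. So it suffices to show that $\sqrt q\,(A_1A_2-1)\to_p\infty$.

The vector $\eta^\dagger$ is exchangeable. Given its unordered values, $A_1$ and $A_2$ are means of samples drawn without replacement. On the event $\eta^\dagger\in[1/2,2]^q$, they differ from the averages over all $q$ responses by $O_p(q^{-1/2})$. With $\Lambda_{kl}=\log(\eta^\dagger_k/\eta^\dagger_l)$, this gives
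\begin{equation}\label{eq:cosh}
A_1A_2-1=\frac1{q^2}\sum_{k,l}(\cosh\Lambda_{kl}-1)+O_p(q^{-1/2}).
\end{equation}

Let $0<x\le1$ and $k\ne l$. By equivariance, multiplying response $k$ by $e^{2x}$ adds $2x$ to $\Lambda_{kl}$. With $u=e^{2x}-1$, the Kullback--Leibler divergence of the rescaled error distribution from the original one is
\[
n\{u-2x+u^2(R^{-1})_{kk}/2\}\le Cnx^2 .
\]
By Pinsker's inequality,
\[
P(|\Lambda_{kl}|<x)\le P(\Lambda_{kl}\le x)-P(\Lambda_{kl}+2x\le x)\le Cx\sqrt n .
\]
Take $x=(n^2q)^{-1/8}$, so that $x\sqrt n\to0$ and $x^2\sqrt q\to\infty$. By Markov's inequality, with probability tending to one at least half of the $q^2$ pairs have $|\Lambda_{kl}|\ge x$. The first term on the right of \eqref{eq:cosh} is then at least $x^2/4$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
In (a), $(R^{-1})_{kk}\le\sigma^{-2}$. So each of the $pq$ distributions has Kullback--Leibler divergence at most $\frac12\log(pq)$ from the one with $B_*=0$. By Fano's inequality, the average error probability is at least $1/2-\log2/\log(pq)$.

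In (b), the first rows differ by $b1_q^T$. The divergence is $nb^2q/(2\gamma)\le nb^2/(2\theta)$, which tends to zero, and the two supports differ. Pinsker's inequality completes the proof.
\end{proof}

\end{document}
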